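# An Elementary Proof of the Exploratory Equilibrium Mean-Variance Theorem

Claude

*Autonomous unpublished manuscript*

Dai, Dong and Jia showed that the entropy-regularized mean-variance problem for log returns in an incomplete market has a Gaussian equilibrium policy, determined by a quadratic backward stochastic differential equation (BSDE). We give an elementary, self-contained proof. One conditional expectation solves the BSDE, and the equilibrium inequality follows from a relative entropy identity and one application of Itô's formula. We work with continuous coefficients, a well-posed state equation, nonzero correlation and integrable entropy. The exponential moment in the original theorem is weakened to a second moment of the integrated squared market price of risk. The original statement does not specify the regularity of the coefficients, and an example shows that measurability alone is not enough. The same identity shortens the proof that policy iteration converges in the Gaussian mean return model, under the original conditions on the parameters and the initial guess.

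*Key words*: equilibrium mean-variance analysis; entropy regularization; quadratic BSDE; policy iteration

## 1. Introduction

A dynamic mean-variance criterion is time-inconsistent, so one looks for a policy that the investor has no incentive to abandon for a short time. Dai, Dong and Jia (2021), hereafter DDJ, study such equilibrium policies when actions are randomized and entropy is rewarded. Their main result, Theorem 1, constructs a Gaussian equilibrium in a market driven by a stochastic factor. Their Theorem 2 shows that policy iteration reaches this equilibrium in the Gaussian mean return model from suitable initial guesses.

Their proof of Theorem 1 rests on two steps that are stated without proof. The first is the unique solvability of a quadratic BSDE with unbounded data. The second is a short-time expansion of two variances, followed by a pointwise limit. This step is delicate because the BSDE gives no continuity or local bound for its component $Z$.

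Our proof needs neither BSDE theory nor the expansion. It has three ingredients.

(i) **An identity.** The instantaneous reward of an action distribution is a constant minus a multiple of its relative entropy with respect to a Gaussian law. This gives the policy, the value function and the update rule of policy iteration.

(ii) **A formula.** The BSDE is solved by the logarithm of $\mathbb E[\xi^k]$, where $\xi$ is a stochastic exponential and $k=\gamma^2/(1+\gamma)^2$. Since $k<1$, the uniform integrability needed for existence, uniqueness and continuity is automatic.

(iii) **An inequality.** Equilibrium requires only a lower bound on the variance of a deviation. Itô's formula for a truncated square supplies one, without any regularity of $Z$.

We obtain all three parts of DDJ's Theorem 1 under a weaker moment hypothesis. The standing conventions that the statement needs are set out in Sections 2 and 3.

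**Related Literature**

The equilibrium approach to mean-variance investment is due to Basak and Chabakauri (2010), and Björk et al. (2017) give a general theory. The log-return criterion and its BSDE come from Dai, Jin, Kou and Xu (2021), and the exploratory framework from Wang et al. (2020). Like DDJ, we split the terminal variance at the end of the deviation.

General results on quadratic BSDEs are due to Kobylanski (2000), Briand and Hu (2008), and Delbaen et al. (2015). We use none of them. The exponential substitution behind (ii) is classical. In portfolio choice it is the distortion transformation of Zariphopoulou (2001); see also Tehranchi (2004). The form of DDJ's hypothesis suggests the same substitution, and we claim no novelty for it. Our point is that here it needs no exponential moment. The identity in (i) is the Gibbs variational formula, and the truncated square in (iii) is a smoothed loss function of Huber (1964). The feedback form of $Z$ is a standard type of result (Çinlar et al. 1980), which we prove directly.

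Among later works, Wang and Zhang (2026) verify a constrained version of the equilibrium, assuming a classical solution of the extended HJB system. Cao et al. (2025) treat a utility-variance criterion with bounded coefficients and BMO strategies. Huang et al. (2026) prove convergence of policy iteration for time-inconsistent problems in which only the drift is controlled. These results do not cover the theorems below. Our comparison and numbering refer to DDJ's March 2021 working paper. We have not examined the proofs in its journal version or in Dai, Jin, Kou and Xu (2021).

Section 2 describes the model, Sections 3 and 4 state the two theorems, and Section 5 concludes. The proofs are in E-Companion EC.1. E-Companion EC.2, which the proofs do not use, treats irregular coefficients.

## 2. Model Setup

### 2.1. Market Environment

Let $B,\tilde B,\bar B$ be independent Brownian motions, and put $B^X=\rho B+\sqrt{1-\rho^2}\,\tilde B$. The interest rate is a constant $r$. The stock price and the market state follow

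$$
\frac{dS_s}{S_s}=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dB_s,\qquad dX_s=m(s,X_s)\,ds+\nu(s,X_s)\,dB^X_s, \tag{1}
$$

where $X$ takes values in an interval $I$. Write $\theta=(\mu-r)/\sigma$ and $\mathcal L=m\partial_x+\frac12\nu^2\partial_{xx}$. Let $\mathbb E_{t,x}$ denote expectation when $X_t=x$. We often suppress the arguments $(s,X_s)$.

**Assumption 1.** The functions $\mu,\sigma,m,\nu$ are continuous on $[0,T]\times I$, and $\sigma\ne0$. The state equation is well posed: from each $(t,x)$ it has a unique strong solution in $I$, whose path depends continuously in probability on $(t,x)$.

Well-posedness holds, for example, when $m,\nu$ are locally Lipschitz in $x$ and $X$ does not leave $I$. We impose no growth condition, and $\nu$ may vanish. DDJ describe $X$ only as a diffusion, but their theorem is false if the coefficients are merely measurable (Proposition EC.1).

### 2.2. The Exploratory Return Process

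For a probability law $v$ on $\mathbb R$, let $v_1,v_2$ be its first two moments and $H(v)$ its differential entropy. Put

$$
a(v)=r+\sigma\theta v_1-\tfrac12\sigma^2v_2 .
$$

When a policy $\pi$ selects the law $\pi_s=v$, the log return moves according to

$$
dR^\pi_s=a(v)\,ds+\sigma\Big(v_1\,dB_s+\sqrt{v_2-v_1^2}\,d\bar B_s\Big). \tag{2}
$$

### 2.3. The Entropy-regularized Problem

For $\gamma,\lambda>0$, the reward from $R^\pi_t=R$ and $X_t=x$ is

$$
J(t,R,x;\pi)=\mathbb E_{t,x}\Big[R_T^\pi+\lambda\int_t^TH(\pi_s)\,ds\Big]-\frac\gamma2\operatorname{Var}_{t,x}[R_T^\pi]. \tag{3}
$$

**Definition 1.** A feedback policy $\pi_s=\pi(s,R_s,X_s)$ is *admissible* from $(t,x)$ if[1]

$$
\mathbb E_{t,x}\int_t^T\Big(\int_{\mathbb R}\big(|\sigma u|^2+|(\mu-r)u|\big)\,\pi_s(du)+|H(\pi_s)|\Big)ds<\infty .
$$

Inadmissible policies are given the reward $-\infty$.

**Definition 2.** Let $\pi^*$ be admissible. Let $\pi^{\delta,v}$ use the fixed law $v$ on $[t,t+\delta)$ and $\pi^*$ afterwards, and set

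$$
\Delta_\delta=J(t,R,x;\pi^*)-J(t,R,x;\pi^{\delta,v}).
$$

We call $\pi^*$ an *equilibrium at* $(t,x)$ if $\liminf_{\delta\downarrow0}\Delta_\delta/\delta\ge0$ for all $R$ and $v$. It is an *equilibrium policy* if, for every $t<T$, this holds at $(t,X_t)$ almost surely.

## 3. Equilibrium Strategy

Put $k=\gamma^2/(1+\gamma)^2\in(0,1)$ and $c=r-\lambda/(2(1+\gamma))$. For $z\in\mathbb R$, define the following objects, which also depend on $(t,x)$:

$$
\begin{aligned}
\Gamma(z)&=\mathcal N\Big(\frac{\theta-\gamma\rho z}{(1+\gamma)\sigma},\ \frac{\lambda}{(1+\gamma)\sigma^2}\Big),\\
f(z)&=c+\frac{\theta^2}2-\frac k2(\theta+\rho z)^2,\\
F(z)&=r+\frac{(\theta-\gamma\rho z)^2}{2(1+\gamma)}-\frac\gamma2z^2+\frac\lambda2\log\frac{2\pi\lambda}{(1+\gamma)\sigma^2}.
\end{aligned} \tag{4}
$$

Let $\mathcal D$ be the set of points $(t,x)$, with $t<T$, at which

$$
\mathbb E_{t,x}\Big[\Big(\int_t^T\theta^2ds\Big)^2\Big]<\infty
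\quad\text{and}\quad
\mathbb E_{t,x}\int_t^T|\log\sigma^2|\,ds<\infty. \tag{5}
$$

The second condition says exactly that the entropy of $\Gamma$ is integrable, which any statement about its reward presupposes.

The first condition follows from DDJ's hypotheses. With $Q=\int_0^T\theta^2ds$ and $\Theta=\int_0^T\theta\,dB^X$, they assume

$$
\mathbb E\,Q<\infty,\qquad \mathbb E\exp\Big(\frac{\gamma^2}{1+\gamma^2}\big(rT+Q/2+\Theta/\rho\big)\Big)<\infty, \tag{6}
$$

so in particular $\rho\neq0$. Under (6), both $\Theta$ and $(Q/2+\Theta/\rho)^+$ are in $L^2$. Hence so is $Q$, because $0\le Q/2\le(Q/2+\Theta/\rho)^++|\Theta/\rho|$.

**Theorem 1.** *Let Assumption 1 hold, let $\rho\ne0$, and suppose that $(0,X_0)\in\mathcal D$.*

*(i) The BSDE*

$$
dY_s=-f(Z_s)\,ds+Z_s\,dB^X_s,\qquad Y_T=0, \tag{7}
$$

*has exactly one solution with $Y$ bounded below.*[2] *The policy $\pi^*_s=\Gamma(Z_s)$ is an equilibrium policy. In fact it is an equilibrium at every point of $\mathcal D$.*

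*(ii) We have $Y_s=h(s,X_s)$ for the continuous function*

$$
h(t,x)=c(T-t)-\frac1{k\rho^2}\log\mathbb E_{t,x}\exp\Big(-k\rho\int_t^T\theta\,dB^X-\frac{k\rho^2}2\int_t^T\theta^2ds\Big). \tag{8}
$$

*If $h\in C^{1,2}$, then $Z=\nu\,\partial_xh$ and*

$$
\partial_th+\mathcal Lh+f(\nu\,\partial_xh)=0,\qquad h(T,\cdot)=0. \tag{9}
$$

*(iii) There is a function $U^*$ with $U^*(T,\cdot)=0$ such that, on $\mathcal D$,*

$$
\mathbb E_{t,x}[R_T^{\pi^*}]=R+h(t,x),\qquad J(t,R,x;\pi^*)=R+U^*(t,x).
$$

*If $h,U^*\in C^{1,2}$, then on $\mathcal D$*[3]

$$
\partial_tU^*+\mathcal LU^*+F(\nu\,\partial_xh)=0. \tag{10}
$$

By the Markov property, $(t,X_t)\in\mathcal D$ almost surely for every $t<T$. If the hypotheses hold from every initial point, then $\mathcal D=[0,T)\times I$.

## 4. Policy Iteration for the Gaussian Mean Return Model

In this model $\theta(t,x)=x$ and $m(t,x)=\iota(\bar X-x)$, where $\sigma,\nu,\iota,\bar X$ are positive constants. Any $\rho\in[-1,1]$ is allowed.

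Given a policy $\pi$, let $V=J(\cdot\,;\pi)$ and $g=\mathbb E_{t,x}[R_T^\pi]$. DDJ's iteration replaces $\pi$ by

$$
\operatorname*{argmax}_v\Big\{\mathcal A^vV+\gamma g\,\mathcal A^vg-\frac\gamma2\mathcal A^v(g^2)+\lambda H(v)\Big\}, \tag{11}
$$

where $\mathcal A^v$ is the generator of $(R,X)$ under $v$.

For two functions of time, write $\pi[a_2,a_1]=\Gamma\big(\nu(a_2(t)x+a_1(t))\big)$. The target of the iteration is $\pi[a_2^*,a_1^*]$, where, with $\tau=T-t$,

$$
a_2^*=\frac{(1-k)\sinh C_1\tau}{q},\qquad a_1^*=\frac{\iota\bar X(1-k)(\cosh C_1\tau-1)}{C_1q}. \tag{12}
$$

Here $C_2=\iota+k\rho\nu$, $C_1=(C_2^2+k(1-k)\rho^2\nu^2)^{1/2}$, and $q=C_1\cosh C_1\tau+C_2\sinh C_1\tau>0$. These are DDJ's formulas (12) in hyperbolic form.

Put $\Psi(y)=1-k(1+\rho\nu y)^2$, and let $\|\cdot\|$ be the supremum norm. The next condition is DDJ's Assumption 1.

**Assumption 2.** There is $M\ge0$ with $M\ge T\max\{-\Psi(-M),-\Psi(T)\}$.

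**Theorem 2.** *In the Gaussian mean return model, $\pi[a_2^*,a_1^*]$ is an equilibrium policy. Start the iteration from a Gaussian policy with constant positive variance and the mean of $\pi[a_2^{(0)},a_1^{(0)}]$, where $a_2^{(0)},a_1^{(0)}\in L^2[0,T]$.*

*(i) For $n\ge1$, the $n$th iterate is $\pi[a_2^{(n)},a_1^{(n)}]$, where $a_2^{(n)}(T)=a_1^{(n)}(T)=0$ and*[3]

$$
\begin{aligned}
\dot a_2^{(n)}&=2\iota a_2^{(n)}-\Psi(a_2^{(n-1)}),\\
\dot a_1^{(n)}&=\iota a_1^{(n)}-\iota\bar Xa_2^{(n)}+k\rho\nu\big(1+\rho\nu a_2^{(n-1)}\big)a_1^{(n-1)}.
\end{aligned} \tag{13}
$$

*(ii) There is $\varepsilon>0$ such that $(a_2^{(n)},a_1^{(n)})\to(a_2^*,a_1^*)$ uniformly whenever $\|a_2^{(0)}-a_2^*\|\le\varepsilon$.*

*(iii) Under Assumption 2, the same convergence holds whenever $a_2^{(0)}$ takes values in $[-M,T]$.*

## 5. Conclusions

For continuous coefficients and a well-posed state equation, DDJ's equilibrium theorem follows from basic stochastic calculus, and a second moment can replace their exponential moment. The explicit solution of the BSDE uses the single factor and the constant correlation. The verification step does not use the explicit formula, so it may be useful in models where the BSDE must be solved by other means.

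## Endnotes

1. DDJ print $|\mu u|$ in place of $|(\mu-r)u|$ and leave the integrability of the entropy implicit. Only the excess return enters (2), and our integrability conditions are those of Wang and Zhang (2026). The policy $\pi^*$ also meets the printed condition if $r=0$ or $\mathbb E\int\sigma^{-2}ds<\infty$. It need not do so in general: for $\theta=0$ and $r\ne0$, that condition requires $\mathbb E\int|\sigma|^{-1}ds<\infty$.

2. DDJ do not name a uniqueness class, and one is needed. Take $\theta=0$ and $X=B^X$, and let $p$ be the heat kernel. Both $c(T-s)$ and $c(T-s)-(k\rho^2)^{-1}\log(1+p(T-s,X_s))$ are first components of solutions of (7).

3. We correct two misprints. In DDJ's (10), the logarithm should have coefficient $\lambda/2$, as in their (EC.12). In their (19), the term $\iota a_2^{(n)}$ of the second equation should carry the factor $\bar X$, as in their (EC.13).

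---

# E-Companion

## EC.1. Proof of Statements

### EC.1.1. Proof of Theorem 1

Under the law $v$, the quadratic variation of $R+\int z\,dB^X$ grows at the rate

$$
\phi(v,z)=\sigma^2v_2+2\rho\sigma zv_1+z^2\ge0 .
$$

Write $\mathrm{KL}$ for relative entropy. It is nonnegative and vanishes only when its two arguments agree.

**Lemma EC.1 (the identity).** *We have $a(\Gamma(z))=f(z)$. For every law $v$ with $v_2<\infty$,*

$$
a(v)-\frac\gamma2\phi(v,z)+\lambda H(v)=F(z)-\lambda\,\mathrm{KL}\big(v\,\|\,\Gamma(z)\big). \tag{EC.1}
$$

*Proof.* For $v=\Gamma(z)$ we have $a(v)=c+\frac12\theta^2-\frac12(\theta-\sigma v_1)^2$ and $\theta-\sigma v_1=\sqrt k\,(\theta+\rho z)$. This gives the first claim. The density $p$ of $\Gamma(z)$ satisfies

$$
F(z)+\lambda\log p(u)=r+\sigma(\theta-\gamma\rho z)u-\frac{1+\gamma}2\sigma^2u^2-\frac\gamma2z^2 .
$$

Integrate against $v$ and add $\lambda H(v)$. □

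In the next two lemmas $X$ starts from $(t,x)$, and $\mathbb E=\mathbb E_{t,x}$.

**Lemma EC.2 (the formula).** *Let Assumption 1 hold and $\rho\neq0$. The function $h$ in (8) is continuous. There is a Borel function $z$, independent of the starting point, such that $(Y_s,Z_s)=(h,z)(s,X_s)$ is the unique solution of (7) with $Y$ bounded below. If $(t,x)\in\mathcal D$, then $\int_t^TZ^2ds\in L^2$.*

*Proof.* Let

$$
\xi_s=\exp\Big(-\rho\int_t^s\theta\,dB^X-\frac{\rho^2}2\int_t^s\theta^2du\Big).
$$

This is a positive supermartingale, so $\mathbb E\,\xi_\tau\le1$ for every stopping time $\tau$. Thus the variables $\xi^k_\tau$, over all stopping times and starting points, are bounded in $L^{1/k}$. Since $k<1$, they are uniformly integrable.

By Assumption 1, $\xi_T$ is continuous in probability in $(t,x)$. Hence $\mathbb E\,\xi_T^k\in(0,1]$ is continuous in $(t,x)$, and $h$ is continuous and bounded below.

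*Existence.* Put $L_s=\mathbb E[\xi_T^k\mid\mathcal F_s]$. By the Markov property,

$$
Y_s:=h(s,X_s)=c(T-s)-\frac{\log L_s-k\log\xi_s}{k\rho^2}. \tag{EC.2}
$$

As $L$ is a positive martingale in the filtration of $B^X$, martingale representation defines $Z$ through $dL=-k\rho(\theta+\rho Z)L\,dB^X$. Then

$$
d\log L-k\,d\log\xi=-k\rho^2Z\,dB^X+k\rho^2\Big(\frac{\theta^2}2-\frac k2(\theta+\rho Z)^2\Big)ds,
$$

which is (7).

*Uniqueness.* For any solution $(Y',Z')$, Itô's formula shows that $L'_s=\xi_s^k\exp(-k\rho^2(Y'_s-c(T-s)))$ is a local martingale with terminal value $\xi^k_T$. If $Y'$ is bounded below, then $L'$ is dominated by a multiple of $\xi^k$ and is therefore a martingale. Hence $L'=L$, and the solutions agree.

*Integrability.* Let $Q=\int_t^T\theta^2ds\in L^2$, and let $\tau$ be a localizing time for $\int(\theta+\rho Z)\,dB^X$. By $L_t\le1$ and Jensen's inequality,

$$
\frac{k^2\rho^2}2\,\mathbb E\int_t^\tau(\theta+\rho Z)^2ds=\log L_t-\mathbb E\log L_\tau\le-\mathbb E\log\xi_T^k=\frac{k\rho^2}2\,\mathbb E\,Q .
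$$

Thus $\mathbb E\int_t^TZ^2ds<\infty$. Integrating (7) now gives

$$
\frac k2\int_t^T(\theta+\rho Z)^2ds=c(T-t)+\frac Q2-Y_t-\int_t^TZ\,dB^X\in L^2,
$$

so $\int_t^TZ^2ds\in L^2$.

*Feedback form.* The integral $\int_s^{s'}Z\,du$ is the covariation of $h(\cdot,X)$ and $B^X$ on $[s,s']$. It is therefore a limit in probability of sums of products of their increments. Applying the Markov property to these sums gives

$$
\mathbb E\Big[\arctan\Big(n\int_s^{(s+1/n)\wedge T}Z\,du\Big)\,\Big|\,\mathcal F_s\Big]=\zeta_n(s,X_s),
$$

where the $\zeta_n$ are Borel and independent of the starting point. By Lebesgue differentiation and bounded convergence, the left side tends to $\arctan Z_s$ for almost every $(s,\omega)$. Take $z=\tan\lim_n\zeta_n$ where this is defined, and $z=0$ elsewhere. □

**Lemma EC.3 (the inequality).** *Let Assumption 1 hold and $(t,x)\in\mathcal D$. Suppose that $(Y_s,Z_s)=(h,z)(s,X_s)$ solves (7), with $h$ continuous and $\int_t^TZ^2ds\in L^2$. Then $\pi^*=\Gamma(Z)$ is admissible, $N=R^{\pi^*}+Y$ is a square-integrable martingale, and $\pi^*$ is an equilibrium at $(t,x)$.*

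*Proof.* Admissibility follows from (4), (5) and $|(\mu-r)u|\le\theta^2+\sigma^2u^2$. Since $a(\pi^*)=f(Z)$, the process $N$ has no drift. Its quadratic variation $\int\phi(\pi^*,Z)\,ds$ is integrable, so $N$ is a square-integrable martingale.

Fix $v$, and let $R^v$ be the return under the constant law $v$. The process

$$
G_s=R^v_s+Y_s-R-Y_t
$$

starts at zero. It has drift $\alpha_s=a(v)-f(Z_s)$ and quadratic variation rate $\phi_s=\phi(v,Z_s)$. Put $D_s=\lambda\,\mathrm{KL}(v\,\|\,\pi_s^*)\ge0$.

We may assume that some $\pi^{\delta_0,v}$ has finite reward, since otherwise $\Delta_\delta\equiv+\infty$. Then $H(v)$ is finite, $0<v_2<\infty$, and the terminal return is in $L^2$. Its martingale part and the integral of its drift after $t+\delta_0$ are also in $L^2$, so $\int_t^{t+\delta_0}a(v)\,ds\in L^2$. As $\frac14\sigma^2v_2\le r+\theta^2-a(v)$, we get $\int_t^{t+\delta_0}\sigma^2ds\in L^2$. Therefore

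$$
K=\int_t^{t+\delta_0}(|\alpha_s|+\phi_s)\,ds\in L^2 .
$$

*Step 1: the cost of deviating.* For $\delta\le\delta_0$, the terminal returns of $\pi^*$ and $\pi^{\delta,v}$ are

$$
N_{t+\delta}+(N_T-N_{t+\delta})\qquad\text{and}\qquad N_t+G_{t+\delta}+(N_T-N_{t+\delta}).
$$

The common last term has conditional mean zero given $\mathcal F_{t+\delta}$, so its variance cancels in $\Delta_\delta$. Applying (EC.1) to $\pi^*_s$ and to $v$ gives

$$
\Delta_\delta=\mathbb E\int_t^{t+\delta}\Big(D_s-\frac\gamma2\phi_s\Big)ds+\frac\gamma2\operatorname{Var}G_{t+\delta}. \tag{EC.3}
$$

*Step 2: a lower bound for the variance.* Given $\varepsilon>0$, choose $\psi\in C^2(\mathbb R)$ with $\psi(0)=\psi'(0)=0$ and

$$
2\cdot\mathbf 1_{[-\varepsilon,\varepsilon]}\le\psi''\le2\cdot\mathbf 1_{[-2\varepsilon,2\varepsilon]} .
$$

Then $0\le\psi(y)\le y^2$ and $|\psi'|\le4\varepsilon$. With $\bar G=\mathbb E\,G_{t+\delta}$, Itô's formula gives

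$$
\operatorname{Var}G_{t+\delta}\ge\mathbb E\,\psi(G_{t+\delta}-\bar G)\ge\mathbb E\int_t^{t+\delta}\big(\phi_s\mathbf 1_{\{|G_s-\bar G|\le\varepsilon\}}-4\varepsilon|\alpha_s|\big)ds .
$$

Consequently,

$$
\Delta_\delta\ge\mathbb E\int_t^{t+\delta}\Big(D_s-2\gamma\varepsilon|\alpha_s|-\frac\gamma2\phi_s\mathbf 1_{\{|G_s-\bar G|>\varepsilon\}}\Big)ds. \tag{EC.4}
$$

*Step 3: the limit.* Fix a compact neighborhood $O$ of $(t,x)$. By (4) and (EC.1), both $\alpha$ and $D$ are quadratic polynomials in $\rho Z$ whose coefficients are bounded on $O$. The leading coefficient of $D$ is $\gamma^2/(2(1+\gamma))>0$. Hence $|\alpha|\le C(1+D)$ on $O$ for some $C>0$. Take $\varepsilon<1/(2\gamma C)$.

Since $h$ is continuous, there is $\eta>0$ such that $(s,X_s)\in O$ and $|G_s|\le\varepsilon/2$ whenever $(s,X_s,R_s^v)$ is within $\eta$ of $(t,x,R)$. Let $E_\delta$ be the event that this triple moves farther than $\eta$ by time $t+\delta$. Its coefficients are bounded until it does so. The Burkholder–Davis–Gundy inequality with exponent 6 and Markov's inequality thus give $\mathbb P(E_\delta)=O(\delta^3)$.

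For small $\delta$ we also have $|\bar G|\le\mathbb E\int_t^{t+\delta}|\alpha_s|\,ds\le\varepsilon/2$. Off $E_\delta$, the indicator in (EC.4) then vanishes, and the integrand is at least

$$
D_s-2\gamma\varepsilon C(1+D_s)\ge-2\gamma\varepsilon C .
$$

On $E_\delta$, the integral is at least $-\gamma(2\varepsilon+\frac12)K$. By the Cauchy–Schwarz inequality, $\mathbb E[K\mathbf 1_{E_\delta}]=O(\delta^{3/2})$. Therefore $\liminf_{\delta\downarrow0}\Delta_\delta/\delta\ge-2\gamma\varepsilon C$. Let $\varepsilon\downarrow0$. □

*Proof of Theorem 1.* Lemmas EC.2 and EC.3 give (i) and the first claim of (ii).

If $h\in C^{1,2}$, compare Itô's formula for $h(s,X_s)$, started from any $(t,x)$, with (7). The martingale parts give $Z=\nu\,\partial_xh$. The drifts give (9) at $(s,X_s)$ for almost every $s$. Letting $s\downarrow t$ gives it at $(t,x)$.

For (iii), we have $R_T^{\pi^*}=N_T$. Its mean is $N_t=R+h(t,x)$, which also equals $R+\mathbb E\int_t^Ta(\pi^*)\,ds$. Its variance is $\mathbb E\int_t^T\phi(\pi^*,Z)\,ds$. So (EC.1) yields

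$$
J(t,R,x;\pi^*)=R+U^*(t,x),\qquad U^*(t,x)=\mathbb E_{t,x}\int_t^TF(z(s,X_s))\,ds .
$$

By the Markov property, $U^*(s,X_s)+\int_t^sF(Z_u)\,du$ is a martingale. If $h,U^*\in C^{1,2}$, its drift is the left side of (10). This drift vanishes, and we let $s\downarrow t$ as before. □

### EC.1.2. Proof of Theorem 2

*The recursion.* Consider a Gaussian policy with constant variance and the mean of $\pi[a_2,a_1]$. By Lemma EC.1, its drift is $f(\nu(a_2x+a_1))$ plus a constant. The state $X_s$ is Gaussian and affine in its initial value. Hence $g=R+\hat h(t,x)$ and $V=R+U(t,x)$, where $\hat h$ is quadratic in $x$ and $U$ is a polynomial in $x$.

We have $\mathcal A^vV=a(v)+\mathcal LU$ and $\mathcal A^v(g^2)-2g\mathcal A^vg=\phi(v,\nu\,\partial_x\hat h)$. So (EC.1) shows that the unique maximizer in (11) is $\Gamma(\nu\,\partial_x\hat h)$. In particular, $U$ never has to be computed.

Write $\partial_x\hat h=\hat a_2x+\hat a_1$. Kolmogorov's backward equation says that $\partial_t\hat h+\mathcal L\hat h+f(\nu(a_2x+a_1))$ is constant. Its derivative in $x$ is

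$$
\dot{\hat a}_2x+\dot{\hat a}_1-\iota(\hat a_2x+\hat a_1)+\iota(\bar X-x)\hat a_2+\Psi(a_2)x-k\rho\nu(1+\rho\nu a_2)a_1=0 .
$$

Comparing coefficients proves (i).

*The fixed point.* Let primes denote derivatives in $\tau$. From (12), $q'/q=C_2+k\rho^2\nu^2a_2^*$. The statement that $(a_2^*,a_1^*)$ is a fixed point of (13) therefore reads

$$
(qa_2^*)'=q(1-k-C_2a_2^*),\qquad(qa_1^*)'=\iota\bar Xqa_2^*,
$$

and both identities are immediate from (12). For the policy $\pi[a_2^*,a_1^*]$, the function $\hat h$ thus solves (9). By Itô's formula, $(\hat h,\nu\,\partial_x\hat h)(s,X_s)$ solves (7). All moments of $X$ are finite, so Lemma EC.3 shows that this policy is an equilibrium.

*Convergence.* As in DDJ, we use Picard's estimate. If $0\le e_j(t)\le C\int_t^Te_{j-1}\,ds$ for $1\le j\le n$, then induction gives

$$
e_n(t)\le\|e_0\|\,\frac{(C(T-t))^n}{n!}. \tag{EC.5}
$$

The integral form of (13) is

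$$
\begin{aligned}
a_2^{(n)}(t)&=\int_t^Te^{-2\iota(s-t)}\,\Psi(a_2^{(n-1)})\,ds,\\
a_1^{(n)}(t)&=\int_t^Te^{-\iota(s-t)}\Big(\iota\bar Xa_2^{(n)}-k\rho\nu\big(1+\rho\nu a_2^{(n-1)}\big)a_1^{(n-1)}\Big)ds .
\end{aligned}
$$

Suppose that $\sup_n\|a_2^{(n)}\|<\infty$, and put $d_n=|a_2^{(n)}-a_2^*|+|a_1^{(n)}-a_1^*|$. Subtracting the equations of the fixed point gives $d_n(t)\le C\int_t^Td_{n-1}\,ds$, with $C$ independent of $n$. Since $d_1$ is bounded, (EC.5) gives $\|d_n\|\to0$. It remains to bound $a_2^{(n)}$ in each case.

For (ii), let $C$ be a Lipschitz constant of $\Psi$ on $\{|y|\le\|a_2^*\|+1\}$, and take $\varepsilon=e^{-CT}$. Put $e_j=|a_2^{(j)}-a_2^*|$. If $e_j\le1$ for all $j<n$, then (EC.5) gives $e_n\le\varepsilon e^{CT}=1$. By induction, this bound holds for all $n$.

For (iii), the concavity of $\Psi$ and Assumption 2 give $-M/T\le\Psi\le1$ on $[-M,T]$. The first integral equation therefore keeps $a_2^{(n)}$ in $[-M,T]$. □

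## EC.2. Irregular Coefficients

The first result shows that Assumption 1 cannot simply be omitted, even under DDJ's hypotheses (6).

**Proposition EC.1.** *For any $\gamma,\lambda>0$ and $\rho\ne0$, there is a market with $\sigma=1$, $m=0$, bounded $\theta$ and Borel $\nu$ in which (7) has a solution with bounded $Y$, but $\Gamma(Z)$ is not an equilibrium at time $0$.*

*Proof.* Let $T=2$, $\kappa>0$ and $\delta_n=2^{-n}$ for $n\geq0$. Choose $b_n$ so that the independent events $A_n=\{B^X_{\delta_n}-B^X_{\delta_{n+1}}\le b_n\}$ have probabilities $e^{-\kappa(\delta_n-\delta_{n+1})}$. Set

$$
X_s=1-e^{-\kappa}\,\mathbb P\Big(\bigcap_nA_n\,\Big|\,\mathcal F_s\Big).
$$

This continuous martingale takes values in $[1-e^{-\kappa},1]$ and is constant after time 1. On $(\delta_{n+1},\delta_n)$, it is either already absorbed at 1, or a deterministic, smooth, strictly increasing function of $B^X_s-B^X_{\delta_{n+1}}$ with values below 1. Thus $X$ is Markov and $dX=\nu(s,X)\,dB^X$ for a Borel function $\nu$.

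Put $\beta=k\rho^2$. Take $\theta=0$ before time 1 and $\theta^2=-2\log x/((1-k)\beta)$ afterwards. By Itô's formula, the bounded process

$$
Y_s=c(2-s)-\beta^{-1}\min\{1,2-s\}\log X_s
$$

solves (7), with the square-integrable $Z=-\nu/(\beta X)$.

Let $v=\mathcal N(0,\lambda/(1+\gamma))$, $\delta\le1$ and $\ell=\log(X_\delta/X_0)$. Then

$$
G_\delta=\sqrt{v_2}\,\bar B_\delta-\frac\ell\beta,\qquad D=\frac{\gamma^2\rho^2Z^2}{2(1+\gamma)},\qquad\mathbb E\int_0^\delta Z^2ds=-\frac{2\,\mathbb E\,\ell}{\beta^2}.
$$

Identity (EC.3), whose proof uses no continuity, becomes

$$
\Delta_\delta=\frac\gamma{2\beta^2}\Big[\operatorname{Var}\ell+2\Big(1-\frac{\gamma\rho^2}{1+\gamma}\Big)\mathbb E\,\ell\Big].
$$

For $\delta=\delta_n$, the variable $X_\delta$ equals 1 with probability $1-e^{-\kappa\delta}$, and equals $1-e^{-2\kappa+\kappa\delta}$ otherwise. With $\Lambda=-\log X_0=-\log(1-e^{-2\kappa})$, we obtain

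$$
\lim_{n\to\infty}\frac{\Delta_{\delta_n}}{\delta_n}=\frac{\gamma\kappa}{2\beta^2}\Big[\Lambda^2-2\Big(1-\frac{\gamma\rho^2}{1+\gamma}\Big)(e^\Lambda-1-\Lambda)\Big].
$$

This is negative for small $\kappa$, since $\Lambda\to\infty$ as $\kappa\downarrow0$. □

Without continuity, our argument still gives the equilibrium inequality at almost every time, in the following sense.

**Proposition EC.2.** *In place of Assumption 1 and (5), suppose that $X$ is adapted to $B^X$, that $\rho\neq0$, and that $\mathbb E\int_0^T(\theta^2+\sigma^2+|\log\sigma^2|)\,ds<\infty$. Define $(Y,Z)$ from $L$ by the right side of (EC.2), put $\pi^*=\Gamma(Z)$, and take the moments in (3) conditionally on $\mathcal F_t$. Let $v$ have finite entropy and second moment. Then, for almost every $t$, the negative part of $\Delta_\delta/\delta$ tends to zero in $L^1$.*

*Proof.* The existence argument and the Jensen estimate in Lemma EC.2 still apply, so (7) holds and $\mathbb E\int_0^TZ^2ds<\infty$. Steps 1 and 2 of Lemma EC.3 give (EC.4) conditionally on $\mathcal F_t$. It holds trivially where the conditional variance is infinite.

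Almost every $t$ is a Lebesgue point of the integrable $L^1(\mathbb P)$-valued maps $s\mapsto\alpha_s$ and $s\mapsto\phi_s$. At such a point, $\delta^{-1}\int_t^{t+\delta}\phi_s\,ds\to\phi_t$ in $L^1$, while $\sup_{t\le s\le t+\delta}|G_s-\bar G|\to0$ in probability. Dropping $D\ge0$ from (EC.4), we get

$$
\limsup_{\delta\downarrow0}\mathbb E\big[(\Delta_\delta/\delta)^-\big]\le2\gamma\varepsilon\,\mathbb E|\alpha_t| .
$$

Let $\varepsilon\downarrow0$. □
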